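# Quadratic Rank for Slack-Free MIR and Knapsack Closures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash, Günlük and Lodi showed that mixed-integer rounding (MIR) cuts become weaker than split cuts when slack variables are left out of their derivation. We determine the worst-case size of this loss for pure 0-1 programs. There are packing problems with $n$ binary variables and two constraints for which one MIR cut closes the integrality gap, while slack-free MIR cuts need $\Omega(n^2)$ rounds. The bound holds even if each round adds every knapsack cut of every valid inequality. With Del Pia's upper bound on the Chvátal rank, it follows that the largest rank of the knapsack (or aggregation) closure in the 0-1 cube is $\Theta(n^2)$.

These results follow from a theorem on random knapsack inequalities. Suppose that the weights are uniform integers in $(2W,3W]$, that $\log W$ is at most a small multiple of $n$, and that the capacity is between one third and two thirds of the total weight. With high probability, every formulation of the knapsack set whose additive gap $g$ exceeds a large multiple of $n$ needs $\Theta(n\log(g/n))$ rounds to derive the inequality. This holds for Chvátal–Gomory cuts, slack-free MIR cuts and knapsack cuts alike.

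## 1 Introduction

We consider a rational polytope

$$P=\{x\in[0,1]^n : Ax\ge b\}$$

and two ways of deriving mixed-integer rounding (MIR) cuts for its 0-1 points. The first combines the constraints with non-negative multipliers and rounds the resulting inequality, as in Wolsey [15]. We call these cuts *slack-free*. The second introduces slack variables and allows multipliers of either sign. It is equivalent to the procedure of Nemhauser and Wolsey [9] and yields all split cuts.

Dash, Günlük and Lodi [5, Example 1], and independently Bonami and Cornuéjols [4], observed that the two definitions give different closures. The example in [5] depends on the sign of the coefficient of a continuous variable. For pure 0-1 sets this obstruction disappears, since slack-free cuts include the Chvátal–Gomory cuts and therefore reach the integer hull eventually. One may then hope that a few extra rounds make up for the missing slacks. We show that a single MIR cut can cost $\Omega(n^2)$ rounds, which is the largest possible order.

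Our lower bound applies to a much larger family of cuts. A *knapsack cut* is any inequality satisfied by all 0-1 solutions of one valid inequality for $P$. Lifted cover inequalities are examples, as are slack-free MIR cuts with complemented variables. Fischetti and Lodi [8] studied the resulting closure computationally. Bodur, Del Pia, Dey, Molinaro and Pokutta [3] call it the aggregation closure. For packing and covering problems, they prove rank lower bounds that are logarithmic in the multiplicative integrality gap.

The closest earlier work on this question is by Pokutta [10]. He showed that a strong operator deriving cuts from one inequality at a time can need more than $n$ rounds in the cube, whereas $n$ rounds suffice when two inequalities can be used together. We know of no earlier superlinear lower bound for the knapsack closure or for slack-free MIR cuts in the cube.

More is known about Chvátal–Gomory cuts. Eisenbrand and Schulz [7] bounded the Chvátal rank in the cube by $O(n^2\log n)$, and Del Pia [6] recently improved this to $O(n^2)$. Rothvoß and Sanità [11] proved a lower bound of $\Omega(n^2)$ for the convex hull of a semi-random knapsack polytope and one fractional point. We use the outline of their argument: a fractional point is moved slowly along the diagonal, and any cut that removes it must have a normal close to the knapsack weights in the $\ell_1$-norm. They finish by showing that an integral normal of this kind is long, so that rounding the right hand side gains little. That step does not apply to knapsack cuts, whose strength is not governed by the length of an integral normal.

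Our replacement is a rounding lemma. For *every* real vector near the weights, each central point of the cube is a convex combination of 0-1 points from a thin slab orthogonal to that vector. The lemma applies to all formulations of the knapsack set at once. It gives their rank, up to a constant factor, as a function of the gap alone, provided the gap exceeds a large multiple of $n$. In particular it applies to a formulation with only two constraints.

Section 2 defines the closures and presents that formulation. Section 3 proves the rounding lemma. In Section 4 we prove matching lower and upper bounds on the rank, and in Section 5 we draw the consequences for MIR closures. The results are asymptotic, and we have not tried to optimize the constants.

## 2 MIR inequalities with and without slack variables

This section fixes the notation. We write $\mathbf 1$ for the all-ones vector and $(\cdot)^+$ for the componentwise positive part.

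### 2.1 Two ways to aggregate

Let $ax\ge\beta$ be a *base inequality* in non-negative integer variables, and let $r=\beta-\lfloor\beta\rfloor$. Its MIR inequality is

$$\sum_i\Big(r\lfloor a_i\rfloor+\min\{a_i-\lfloor a_i\rfloor,\,r\}\Big)x_i\ \ge\ r\lceil\beta\rceil. \tag{1}$$

If the base inequality is valid for a compact convex set $Q\subseteq[0,1]^n$, we call (1) a *slack-free MIR cut* for $Q$. The points of $Q$ that satisfy all such cuts form its *slack-free MIR closure*.

The MIR cuts of [5] for a system $Ax\ge b$ are obtained from a vector $\lambda$ with arbitrary signs. One takes $a=\lambda A$ and $\beta=\lambda b$, and adds the slack term

$$(-\lambda)^+(Ax-b) \tag{2}$$

to the left hand side of (1). This term vanishes when $\lambda\ge0$.

### 2.2 Knapsack cuts

**Definition 1** *Let $Q\subseteq[0,1]^n$ be compact and convex. An inequality $ax\le\beta$ is a knapsack cut for $Q$ if there is an inequality $hx\le h_0$, valid for $Q$, such that every $z\in\{0,1\}^n$ with $hz\le h_0$ satisfies $az\le\beta$. The knapsack closure $K(Q)$ is the set of points satisfying all knapsack cuts for $Q$.*

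Every valid inequality for $Q$ is a knapsack cut. Thus $K(Q)$ is a compact convex subset of $Q$, and it has the same 0-1 points as $Q$.

Let $Q'$ denote the Chvátal closure of $Q$. We call an operator $\mathcal O$ on compact convex subsets of the cube a *one-row operator* if

$$K(Q)\subseteq \mathcal O(Q)\subseteq Q'\qquad\text{for all }Q.$$

The knapsack and Chvátal closures are the two extreme cases. The slack-free MIR closure is also a one-row operator. Indeed, (1) is a knapsack cut, and for integral $a$ and fractional $\beta$ it reads $ax\ge\lceil\beta\rceil$.

The knapsack and Chvátal closures are monotone under inclusion. Writing $P^{(k)}$ for the $k$th Chvátal closure, we therefore have

$$K^k(P)\subseteq\mathcal O^k(P)\subseteq P^{(k)} \tag{3}$$

for every one-row operator. The *$\mathcal O$-rank* of an inequality with respect to $P$ is the least $k$ for which it is valid for $\mathcal O^k(P)$. The $\mathcal O$-rank of $P$ is the least $k$ for which $\mathcal O^k(P)$ is the integer hull.

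### 2.3 A formulation with two constraints

For a positive integral vector $c$ and an integer $D$, put

$$C=c\mathbf 1,\qquad S=\{z\in\{0,1\}^n: cz\le D\}.$$

A *formulation* of $S$ is a rational polytope $P\subseteq[0,1]^n$ with $P\cap\{0,1\}^n=S$. Its *gap* is

$$g=\max\{cx:x\in P\}-D.$$

**Example 2** For an integer $M>0$, let

$$P_M=\{x\in[0,1]^n:\ -cx+Mx_n\ge-D,\quad -cx-Mx_n\ge-D-M\}.$$

The constraints say that $cx-D\le M\min\{x_n,1-x_n\}$. This is the pattern of [5, Example 1], with $cx-D$ in the role of the continuous variable. Clearly $P_M$ is a formulation of $S$. If $c_n/2\le D+M/2\le C-c_n/2$, then its gap is $M/2$, attained at points with $x_n=1/2$.

Take $\lambda=\frac1{2M}(1,-1)$. Then $\lambda Ax=x_n$ and $\lambda b=1/2$. By (1) and (2), the MIR cut is

$$\frac{D+M-cx-Mx_n}{2M}+\frac{x_n}2\ \ge\ \frac12, \tag{4}$$

which simplifies to $cx\le D$. ∎

## 3 Rounding inside a thin slab

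In this section we write central points of the cube as convex combinations of 0-1 points on which a given linear function is almost constant. Throughout,

$$\eta=10^{-6},\qquad L=\eta^{-2},$$

and $\langle t\rangle$ is the distance from $t$ to the nearest integer. A number is *large* if it exceeds a suitable absolute constant.

### 3.1 Spread vectors

The next condition says that no multiple of $c$ in a long range is close to an integral vector. It is a variant of the least common denominator condition of Rudelson and Vershynin [12].

**Definition 3** *Let $W$ be a positive integer with $W\le e^{\eta^2n/100}$. A vector $c\in\{2W+1,\dots,3W\}^n$ is $W$-spread if, for every real $t\in[1/100,\eta W]$, at most $n/200$ indices $i$ satisfy $\langle tc_i/W\rangle<2\eta$.*

**Lemma 4** *Let $n$ be large and let $W\le e^{\eta^2n/100}$ be a positive integer. A uniformly random $c\in\{2W+1,\dots,3W\}^n$ is $W$-spread with probability at least $1-e^{-\eta n}$. Moreover, the vector $(2n+1,2n+2,\dots,3n)$ is $n$-spread.*

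**Proof** Fix $t\in[1/100,\eta W]$ and put $\theta=t/W\le\eta$. At most $t+2$ integers lie within distance $3\eta$ of the interval $[2t,3t]$. For each such integer $\ell$, at most $6\eta/\theta+1\le7\eta/\theta$ integers $m$ satisfy $|\theta m-\ell|<3\eta$. Hence the fraction of $m\in\{2W+1,\dots,3W\}$ with $\langle\theta m\rangle<3\eta$ is at most

$$7\eta(t+2)/t\ \le\ 1407\eta\ <\ 1/400.$$

Taking $W=n$ proves the last assertion.

For random $c$ and fixed $t$, Hoeffding's inequality shows that the probability of having more than $n/200$ indices with $\langle tc_i/W\rangle<3\eta$ is at most $e^{-n/80000}$. Apply this to the numbers $1/100+j\eta/3$, $j=0,1,\dots$, that lie in $[1/100,\eta W]$. There are at most $4W$ of them. Changing $t$ by at most $\eta/3$ changes $tc_i/W$ by at most $\eta$. So $c$ fails to be $W$-spread with probability at most $4We^{-n/80000}\le e^{-\eta n}$. ∎

### 3.2 Subset sums near the middle

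We next show that a condition of this kind forces the subset sums to be dense near half of the total. The test function in the proof is Selberg's minorant of the interval $[-1,1]$; see Vaaler [14].

**Lemma 5** *Let $m$ be large, $1\le T\le e^{\eta^2m}$ and $a\in[1,4]^m$. Suppose that for every $t\in[1/100,T]$, at least $m/2$ indices satisfy $\langle ta_i\rangle\ge\eta$. Then for every real $s$ with $|s-a\mathbf 1/2|\le3$ there is a $z\in\{0,1\}^m$ with $|az-s|<1/T$.*

**Proof** The function $\varphi(t)=1-t+\sin(2\pi t)/(2\pi)$ decreases from 1 to 0 on $[0,1]$. Direct integration gives

$$f(x):=2\int_0^1\varphi(t)\cos(2\pi tx)\,dt=\frac{\sin^2\pi x}{\pi^2x^2}+\frac{\sin^2\pi x}{\pi^2(1-x^2)}=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)},$$

with the values at $0$ and $\pm1$ given by continuity. Thus $f(x)\le0$ for $|x|\ge1$. It suffices to show that $f(T(az-s))$ has positive mean when $z$ is uniform on $\{0,1\}^m$.

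Put $\sigma=s-a\mathbf 1/2$. Then $az-s=\sum_i\pm a_i/2-\sigma$ with independent uniform signs, and so

$$\mathbb E\,f(T(az-s))=\frac2T\int_0^T\varphi(t/T)\cos(2\pi t\sigma)\prod_{i=1}^m\cos(\pi ta_i)\,dt.$$

On $[0,1/100]$ the first two factors of the integrand are at least $1/2$, and the product is positive. For $t\le1/(100\sqrt m)$ the product is at least $1-m(4\pi t)^2/2\ge1/2$. Hence the integral over $[0,1/100]$ is at least $1/(800\sqrt m)$.

On $[1/100,T]$ the integrand has absolute value at most

$$(\cos\pi\eta)^{m/2}\le e^{-\pi^2\eta^2m/4}\le e^{-2\eta^2m}.$$

This part of the integral therefore has absolute value at most $e^{-\eta^2m}$, which is less than $1/(800\sqrt m)$ for large $m$. ∎

### 3.3 Convex combinations

Lemma 5 produces one 0-1 point in a thin slab. We need enough such points to surround a given fractional point. We obtain them by fixing most variables greedily and applying Lemma 5 to the rest, which play the role of the knapsack core of Balas and Zemel [2].

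**Lemma 6** *Let $N$ be large, $1\le T\le e^{\eta^2N/50}$ and $a\in[1,4]^N$. Suppose that for every $t\in[1/100,T]$, at most $N/100$ indices satisfy $\langle ta_i\rangle<\eta$. Then every $p\in[1/4,3/4]^N$ belongs to the convex hull of*

$$Z=\{z\in\{0,1\}^N:\ |az-ap|\le2/T\}.$$

**Proof** By the separation theorem, it is enough to find for each $w\in\mathbb R^N$ a point $z\in Z$ with $w(z-p)\ge0$. Order the indices so that $w_i/a_i$ is non-increasing. Let $m=\lceil N/50\rceil\le N/25$, and define

$$F(j)=\sum_{i\le j}a_i+\frac12\sum_{j<i\le j+m}a_i,\qquad j=0,\dots,N-m.$$

Both $ap$ and $a(\mathbf 1-p)$ are at least $N/4\ge2m$. Therefore

$$F(0)\le2m\le ap\le a\mathbf 1-2m\le F(N-m).$$

Consecutive values of $F$ differ by at most 4, so $|F(j)-ap|\le2$ for some $j$. Fix this $j$ and let $R=\{j+1,\dots,j+m\}$.

Write the largest and smallest values of $w_i/a_i$ on $R$ as $\mu+\rho$ and $\mu-\rho$, where $\rho\ge0$. Choose $\epsilon\in\{-1,1\}$ with $\epsilon\mu\ge0$. Set $z_i=1$ for $i\le j$ and $z_i=0$ for $i>j+m$.

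Since $N/100\le m/2$ and $T\le e^{\eta^2m}$, Lemma 5 applies to $(a_i)_{i\in R}$. The target

$$s=ap+\epsilon/T-\sum_{i\le j}a_i$$

is within 3 of $\frac12\sum_{i\in R}a_i$. We can therefore choose the coordinates of $z$ in $R$ so that

$$|a(z-p)-\epsilon/T|<1/T.$$

Then $z\in Z$ and $\mu\,a(z-p)\ge0$.

For $i\le j$ we have $w_i-\mu a_i\ge\rho$ and $z_i-p_i\ge1/4$. For $i>j+m$ we have $w_i-\mu a_i\le-\rho$ and $z_i-p_i\le-1/4$. For $i\in R$ we have $|w_i-\mu a_i|\le4\rho$ and $|z_i-p_i|\le3/4$. It follows that

$$w(z-p)\ \ge\ (w-\mu a)(z-p)\ \ge\ \rho(N-m)/4-3\rho m\ \ge\ 0.\qquad∎$$

The next lemma is our main tool. The vector $a$ in it need not be integral or non-negative.

**Lemma 7** *Let $n$ be large, let $c$ be $W$-spread, and let $1\le\tau\le\eta W$. Suppose that $a\in\mathbb R^n$ satisfies $\|a-c\|_1\le\tau n/100$. Then every $p\in[0.3,0.7]^n$ is a convex combination of points $z\in\{0,1\}^n$ with $|az-ap|\le2\tau/\eta$.*

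**Proof** Let $E=\{i:|a_i-c_i|>\tau\}$, let $G$ be its complement, and put $N=|G|$. Then $|E|\le n/100$, and $a_i/W\in[1,4]$ for $i\in G$. Also

$$\sum_{i\in E}|a_i|\le\frac{(3W+\tau)n}{100}\le0.04\,Wn,\qquad \sum_{i\in G}a_i\ge0.99\,n(2W-\tau)\ge Wn. \tag{5}$$

We first round the coordinates in $E$. For $y\in[0,1]^E$, let $p^y$ agree with $y$ on $E$, and set

$$p^y_i=p_i-\frac{\sum_{j\in E}a_j(y_j-p_j)}{\sum_{j\in G}a_j}\qquad(i\in G).$$

Then $ap^y=ap$, and (5) gives $p^y_i\in[1/4,3/4]$ for $i\in G$. The map $y\mapsto p^y$ is affine and sends $(p_i)_{i\in E}$ to $p$. Hence $p$ is a convex combination of the points $p^y$ with $y\in\{0,1\}^E$.

Now let $T=\eta W/\tau$. We have $1\le T\le\eta W\le e^{\eta^2N/50}$, because $N\ge n/2$. For $t\in[1/100,T]$ and $i\in G$,

$$|ta_i/W-tc_i/W|\le T\tau/W=\eta.$$

Since $c$ is $W$-spread, at most $n/200\le N/100$ indices $i\in G$ satisfy $\langle ta_i/W\rangle<\eta$. So Lemma 6 applies to $(a_i/W)_{i\in G}$. For each $y\in\{0,1\}^E$, it expresses $p^y$ as a convex combination of 0-1 points $z$ with

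$$|az-ap|\le2W/T=2\tau/\eta.\qquad∎$$

## 4 The rank of a knapsack inequality

In this section $n$ is large, $c$ is $W$-spread, and $D$ is an integer with $C/3\le D\le2C/3$. Note that $2Wn\le C\le3Wn$. We put $\gamma=2/\eta$ and assume $n\ge2L$, so that $n\ge\gamma$.

When $W\ge L$, Lemma 7 with $a=c$ and $\tau=1$ gives

$$\{x\in[0.3,0.7]^n:\ cx\le D-\gamma\}\ \subseteq\ \mathrm{conv}(S). \tag{6}$$

### 4.1 One round of knapsack cuts

**Lemma 8** *Let $Q$ be compact and convex with $S\subseteq Q\subseteq[0,1]^n$. Let $p\in Q\cap[0.32,0.68]^n$ satisfy $cp=D+s$, where $n\le s\le nW/L$. Then $K(Q)$ contains the point*

$$\bar p=p-\frac{Ls}{nC}\,\mathbf 1,\qquad\text{for which}\quad c\bar p=D+\Big(1-\frac Ln\Big)s.$$

**Proof** Suppose that $\bar p$ violates a knapsack cut $ax\le\beta$ for $Q$, derived from the valid inequality $hx\le h_0$. The cut is valid for $S$. The bounds on $s$ imply $W\ge L$, so (6) is available.

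We first show that $a$ is close to a positive multiple of $c$. Let $\nu$ minimize $\|a-\nu c\|_1$, and let $\Delta$ be the minimum. By linear programming duality, there is a $\xi\in[-1,1]^n$ with $c\xi=0$ and $a\xi=\Delta$. Consider

$$q=p-\frac{s+\gamma}{C}\,\mathbf 1+\frac{\xi}{100}.$$

As $(s+\gamma)/C\le2s/C\le1/L$, we have $q\in[0.3,0.7]^n$. Also $cq=D-\gamma$. By (6), $aq\le\beta<a\bar p$. With $\sigma=a\mathbf 1/C$, this says

$$\frac{\Delta}{100}<\sigma\Big(s+\gamma-\frac{Ls}{n}\Big).$$

The factor in parentheses lies in $(0,2s]$. Thus $\sigma>0$, and we may scale the cut so that $\sigma=1$. After this scaling, $\Delta<200s$. Moreover $|1-\nu|\,C=|(a-\nu c)\mathbf 1|\le\Delta$, and therefore

$$\|a-c\|_1\ \le\ \Delta+|1-\nu|\,C\ <\ 400s.$$

Now apply Lemma 7 to $a$ and $p$ with $\tau=40000\,s/n$. This is allowed, since $1\le\tau\le40000\,\eta^2W\le\eta W$. As $2\tau/\eta\le Ls/n$, the point $p$ is a convex combination of 0-1 points $z$, each of which satisfies

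$$az\ \ge\ ap-Ls/n\ =\ a\bar p\ >\ \beta.$$

All these points violate the cut, so they all violate $hx\le h_0$. Then $hp>h_0$, which contradicts $p\in Q$. ∎

The rounding lemma is applied here to the cut and not to the inequality from which it is derived. This is why we need no information about $h$.

### 4.2 The lower bound

**Proposition 9** *Let $P$ be a formulation of $S$ with gap $g\ge2Ln$, and put*

$$s_k=\frac g{2L}\Big(1-\frac Ln\Big)^k.$$

*If $s_k\ge n$, then $\max\{cx:x\in K^k(P)\}\ge D+s_k$.*

**Proof** Since $g\le C-D\le2Wn$, we have $n\le s_0\le nW/L$. In particular $W\ge L$ and $\gamma/C\le s_0/C\le1/L$.

By (6), the point $\tilde x=\frac{D-\gamma}{C}\mathbf 1$ lies in $P$. Choose $x^*\in P$ with $cx^*=D+g$, and let

$$p^0=\tilde x+\frac{s_0+\gamma}{g+\gamma}\,(x^*-\tilde x),\qquad p^k=p^0-\frac{s_0-s_k}{C}\,\mathbf 1.$$

Then $p^0\in P$ and $cp^k=D+s_k$. The coefficient of $x^*-\tilde x$ is at most $2s_0/g=1/L$. Every coordinate of $p^k$ is therefore within $3/L$ of $D/C$, and so lies in $[0.32,0.68]$.

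If $p^k\in K^k(P)$ and $s_k\ge n$, then Lemma 8 gives $p^{k+1}\in K^{k+1}(P)$. The result follows by induction. ∎

### 4.3 A matching upper bound

The next bound uses known ideas: the bit scaling of Eisenbrand and Schulz [7], with the induction over faces of the cube paid for only once, as in Del Pia [6]. We include a proof because we need the dependence on the gap.

We use two standard facts about a rational polytope $Q$ [13, Section 23.1]. Its Chvátal closure $Q'$ is a rational polytope, and $F'=Q'\cap F$ for every face $F$ of $Q$.

**Proposition 10** *Let $P$ be a formulation of $S$ with gap $g\ge n$. The Chvátal rank of $cx\le D$ with respect to $P$ is at most $2n\log_2(g/n)+8n$.*

**Proof** Let $J=\lceil\log_2(g/n)\rceil$, and put $c^j=\lfloor c/2^j\rfloor$ and $D_j=\lfloor D/2^j\rfloor$. Each inequality $c^jx\le D_j$ is valid for $S$. On $P$ we have $c^Jx\le D_J+n+1$. On the cube, $c^{j+1}x\le D_{j+1}$ implies $c^jx\le D_j+n$.

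List the inequalities $c^Jx\le D_J+i$ for $i=n,\dots,0$. Then, for $j=J-1,\dots,0$ in turn, list $c^jx\le D_j+i$ for $i=n-1,\dots,0$. This gives inequalities $I_1,\dots,I_m$ with $m=n(J+1)+1$, and $I_m$ is $cx\le D$. Let $I_0$ be $0\le0$. If $I_\ell$ is $\alpha x\le t$, then $\alpha x\le t+1$ holds at every point of $P$ that satisfies $I_{\ell-1}$.

We claim that for each $d$-dimensional face $F$ of the cube, $I_\ell$ is valid for $P^{(k)}\cap F$, where $k=2(d+\ell)$. This is clear if $d=0$ or $\ell=0$. Otherwise we use induction on $d+\ell$.

Write $I_\ell$ as $\alpha x\le t$ and let $Q=P^{(k-2)}\cap F$. By induction $I_{\ell-1}$ is valid for $Q$. So

$$H=\{x\in Q:\alpha x=t+1\}$$

is a face of $P^{(k-2)}$, possibly empty. Let $x_i$ be a coordinate that is not fixed on $F$. Again by induction, $I_\ell$ holds at the points of $Q$ with $x_i\in\{0,1\}$. Hence $0<x_i<1$ on $H$, and $P^{(k-1)}\cap H=H'=\emptyset$. Thus $\alpha x<t+1$ on the face $P^{(k-1)}\cap F$ of $P^{(k-1)}$. One further round gives $\alpha x\le t$ on $P^{(k)}\cap F$, proving the claim.

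Taking $d=n$ and $\ell=m$ bounds the rank by $2n(J+2)+2\le2n\log_2(g/n)+8n$. ∎

We can now state the main result with all its hypotheses. By Lemma 4, it covers all but an exponentially small fraction of the weight vectors in the stated range.

**Theorem 11** *Let $n$ be large, let $W\le e^{\eta^2n/100}$, and let $c\in\{2W+1,\dots,3W\}^n$ be $W$-spread. Let $D$ be an integer with $C/3\le D\le2C/3$. Let $P$ be any formulation of $\{z\in\{0,1\}^n:cz\le D\}$ with gap $g\ge4L^2n$. Then for every one-row operator $\mathcal O$, the $\mathcal O$-rank $k^*$ of $cx\le D$ with respect to $P$ satisfies*

$$\frac n{4L}\ln\frac gn\ \le\ k^*\ \le\ 2n\log_2\frac gn+8n.$$

**Proof** The upper bound follows from (3) and Proposition 10.

For the lower bound, $n\ge2L$ gives $1-L/n\ge e^{-2L/n}$. For every integer $0\le k\le\frac n{4L}\ln\frac gn$ we then have

$$s_k\ \ge\ \frac g{2L}\sqrt{\frac ng}\ =\ \frac{\sqrt{gn}}{2L}\ \ge\ n.$$

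By Proposition 9 and (3), $cx\le D$ is not valid for $\mathcal O^k(P)$. ∎

## 5 Consequences for MIR closures

We return to Example 2. The choice $M=c_n$ makes it a packing problem.

### 5.1 The cost of omitting one slack variable

**Theorem 12** *For every large $n$ there are positive integers $c_1,\dots,c_n,D$, each with $O(n)$ bits, such that the problem*

$$\max\Big\{cx:\ \sum_{i<n}c_ix_i\le D,\quad \sum_{i<n}c_ix_i+2c_nx_n\le D+c_n,\quad x\in\{0,1\}^n\Big\}$$

*has the following properties.*

*(i) A single rank-one MIR cut closes the whole integrality gap.*

*(ii) Every one-row operator needs $\Omega(n^2)$ rounds to close the gap. This includes the slack-free MIR closure and the knapsack closure.*

*(iii) For every $k$, applying a one-row operator $k$ times closes at most a fraction $Lk/n$ of the gap.*

**Proof** Let $W=\lfloor e^{\eta^2n/100}\rfloor$, choose a $W$-spread vector $c$ by Lemma 4, and put $D=c_1+\dots+c_{\lfloor n/2\rfloor}$. For large $n$, both $D/C$ and $D/(C-c_n)$ lie in $[0.39,0.61]$. The integer optimum is $D$. The continuous relaxation is $P_M$ with $M=c_n$, and its gap is $g=c_n/2\in(W,\,3W/2]$.

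Part (i) is (4). Part (ii) follows from Theorem 11, since $\ln(g/n)=\Omega(n)$.

For (iii) we may assume $k\le n/L$. Let $p$ have $p_n=1/2$ and $p_i=D/(C-c_n)$ for $i<n$. Then $p\in P_M$ and $cp=D+g$. For large $n$ and all $j\le k$,

$$n\ \le\ e^{-2}g\ \le\ g(1-L/n)^j\ \le\ nW/L.$$

We can therefore apply Lemma 8 $k$ times, starting from $p$. The iterates stay in $[0.32,0.68]^n$, because each coordinate moves by at most $g/C\le1/L$ in total. By (3), the remaining gap is at least $g(1-L/n)^k\ge g(1-Lk/n)$. ∎

Theorem 12 also distinguishes between the components of the cutting plane algorithm in [5, Section 6.2]. On a pure 0-1 inequality system, three of its routines produce only knapsack cuts: bound strengthening, cuts from single formulation rows, and cuts from pure integer base inequalities. Parts (ii) and (iii) apply to these routines even if they are run recursively on their own cuts.

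In contrast, (4) has $r=1/2$ and is violated by $1/4$ at every optimal solution of the relaxation. This is the largest violation an MIR cut can have [5, Lemma 4]. So (4) is an optimal solution of the approximate separation model of [5], already with one bit of precision.

### 5.2 Worst-case rank

Del Pia [6] proved that every polytope in $[0,1]^n$ has Chvátal rank $O(n^2)$. This shows that the order in Theorem 12(ii) cannot be increased.

**Corollary 13** *For every one-row operator $\mathcal O$, the largest $\mathcal O$-rank of a rational polytope in $[0,1]^n$ is $\Theta(n^2)$. This order is attained by packing polytopes with two constraints besides the bounds. It is also attained by polytopes whose MIR closure, with slack variables, equals their integer hull.*

**Proof** The upper bound follows from (3) and [6]. Theorem 12 gives the packing polytopes.

For the last assertion, take $S$ and $p$ from the proof of Theorem 12 and let $P=\mathrm{conv}(S\cup\{p\})$. As $P\subseteq P_M$, this is a formulation of $S$, and it has the same gap as $P_M$. Its $\mathcal O$-rank is $\Omega(n^2)$ by Theorem 11. Since $p_n=1/2$, the faces of $P$ defined by $x_n=0$ and $x_n=1$ lie in $\mathrm{conv}(S)$. The split closure of $P$ is therefore $\mathrm{conv}(S)$, and it equals the MIR closure [5, 9]. ∎

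With slack variables, $n$ rounds of MIR cuts always suffice in the cube [1, 9]. Thus the two definitions compared in [5] differ in the order of their worst-case rank. No stronger rounding formula for a single valid inequality can remove this difference.

The weights in Theorem 12 are chosen at random and have $\Theta(n)$ bits. We do not have an explicit construction of quadratic rank, but small explicit data already give a superlinear bound.

**Corollary 14** *Let $c_i=2n+i$ for $i=1,\dots,n$, and let $D=\lfloor C/2\rfloor$ and $M=n^2$. The inequality $cx\le D$ is an MIR cut for $P_M$, and its rank with respect to $P_M$ is $\Theta(n\log n)$ for every one-row operator.*

**Proof** For large $n$, the vector $c$ is $n$-spread by Lemma 4. By Example 2, $cx\le D$ is an MIR cut for $P_M$ and the gap is $n^2/2$. Now apply Theorem 11. ∎
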